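# A Square-Root Law for the BMI Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**— Subexponential Smoothed Complexity from the Worst Case Gap —**

The smoothed complexity of the bilinear matrix inequality (BMI) eigenvalue problem with $n$ variables on the unit cube is studied. Each linear coefficient matrix is shifted by an independent random multiple of the identity, with density at most $1/\sigma$. Let $\Delta$ bound the worst case gap of the McCormick relaxation. A deterministic branch and bound algorithm encloses the optimum of the perturbed problem within $\varepsilon$ by solving, in expectation, at most

$$Cn\log(2+\Delta/\varepsilon)\,\bigl(1+C\sqrt{\Delta/(n\sigma)}\bigr)^{n}$$

linear matrix inequality (LMI) problems, where $C$ is an absolute constant. For fixed $\Delta/\sigma$ this is $\exp(O(\sqrt n))$ per digit of accuracy, whatever the matrix size, and even if all variables enter products. Under the randomized exponential time hypothesis, no algorithm has an exponent of smaller order along any regular sequence of ratios $\Delta/\sigma$ for which the bound is superpolynomial.

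**Key Words:** BMI eigenvalue problem, branch and bound algorithm, smoothed analysis, global optimization

## 1. Introduction

BMIs express many design problems in control for which no LMI formulation is known, and solving them is NP-hard$^{1)}$. Goh et al.$^{2)}$ gave a branch and bound algorithm for the BMI eigenvalue problem. Fujioka and Hoshijima$^{3)}$ equipped it with a lower bound of McCormick type$^{4)}$ and with an upper bound read off from the relaxed optimizer, and they estimated the worst case gap between the two. In their experiments most random problems were easy, but the effort grew sharply with the domain. Their estimate bounds the effort only by the size of a full grid, about $(\Delta/\varepsilon)^{n/2}$. Later methods add cuts$^{5)}$ or branch on one group of variables only$^{6)}$, with grid-type guarantees that remain exponential in the number of branching variables.

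Two lines of work address typical behavior. Studies of the cluster problem$^{7),8)}$ count the boxes near a nondegenerate minimizer in terms of its Hessian. Smoothed analysis$^{9)}$ perturbs an arbitrary instance at random. It has been applied to binary optimization$^{10),11)}$, to quasi-concave minimization of fixed rank$^{12)}$, and to local methods$^{13)}$.

The closest earlier result is due to Borst et al.$^{14)}$, who build on Dey et al.$^{15)}$. For binary programs with $m$ constraints and independent isotropic log-concave columns, they bound the tree size with high probability by $n^{O(m)}\exp(O(\sqrt{nG}))$, where $G$ is the integrality gap. That argument counts binary vectors through reduced costs and is effective for small $m$.

In this paper, we determine how the smoothed difficulty of the BMI eigenvalue problem depends on its worst case gap. For a random linear perturbation with densities at most $1/\sigma$, the exponent is of order

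$$n\log\bigl(1+\sqrt{\Delta/(n\sigma)}\bigr),$$

which is of order $\sqrt{n\Delta/\sigma}$ when $\Delta\le n\sigma$. Theorem 1 attains this exponent for the expected number of LMI problems. It uses the bounds of Reference 3) with a new branching scheme, and it needs no assumption on smoothness, nondegeneracy, sparsity or the number of constraints. Theorem 2 shows that, under the randomized exponential time hypothesis and mild conditions on the sequence of ratios $\Delta/\sigma$, the order of the exponent cannot be reduced by any algorithm.

## 2. BMI Eigenvalue Problem

### 2.1 Problem Formulation

Write $z=(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$, $n=n_x+n_y$, and $\mathcal Q_D=[0,1]^n$. For symmetric $m\times m$ matrices $F_{ij}$, let

$$F_L(z,W):=F_{00}+\sum_i x_iF_{i0}+\sum_j y_jF_{0j}+\sum_{i,j}w_{ij}F_{ij},\qquad F(z):=F_L(z,xy^T),$$

where the sums run over $i,j\ge1$. The greatest eigenvalue is denoted by $\bar\lambda\{\cdot\}$.

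**Definition (Perturbed BMI Eigenvalue Problem).** Let $F$ be fixed, and let $\xi_1,\dots,\xi_n$ be independent with densities at most $1/\sigma$. Given $F$ and $\xi$, compute

$$\Phi:=\min_{z\in\mathcal Q_D}f(z),\qquad f(z):=f_0(z)+\xi^Tz,\qquad f_0(z):=\bar\lambda\{F(z)\}.\tag{1}$$

This is the ordinary BMI eigenvalue problem after $\xi_lI$ has been added to the coefficient matrix of $z_l$.

### 2.2 Bounds and Their Worst Case Gap

For a box $\mathcal Q\subset\mathcal Q_D$, let $\mathrm{Size}(\mathcal Q)$ be its longest side. Let $\mathcal P_H(\mathcal Q)$ be the polytope of those $(z,W)$ for which each $(x_i,y_j,w_{ij})$ lies in the convex hull of the graph of $x_iy_j$ over $\mathcal Q$. Put

$$g_{\mathcal Q}(z):=\min_{W:\,(z,W)\in\mathcal P_H(\mathcal Q)}\bar\lambda\{F_L(z,W)\}+\xi^Tz .$$

This function is continuous and convex on $\mathcal Q$. Its minimum is the lower bound of Reference 3), and the value of $f$ at its minimizer is the upper bound. Define the worst case gap

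$$\Delta_F:=\frac14\max_{|t_{ij}|\le1}\Bigl\|\sum_{i,j}t_{ij}F_{ij}\Bigr\|,$$

where $\|\cdot\|$ is the spectral norm, and fix any positive $\Delta\ge\Delta_F$.

**Property 1.** On $\mathcal Q$ one has

$$f-\Delta\,\mathrm{Size}(\mathcal Q)^2\le g_{\mathcal Q}\le f.\tag{2}$$

*Proof.* The choice $W=xy^T$ gives the right inequality. By Lemma 2 of Reference 3), $|x_iy_j-w_{ij}|\le\mathrm{Size}(\mathcal Q)^2/4$ on $\mathcal P_H(\mathcal Q)$. Hence $\|F(z)-F_L(z,W)\|\le\Delta\,\mathrm{Size}(\mathcal Q)^2$, which gives the left one. ■

**Remark 1.** With $|F_{ij}|=(F_{ij}^2)^{1/2}$, one has

$$\Delta_F\le\tfrac14\bar\lambda\Bigl\{\sum_{i,j}|F_{ij}|\Bigr\}\le\tfrac14\sum_{i,j}\|F_{ij}\|.$$

The middle term is a computable choice of $\Delta$, and the last is the estimate of Reference 3). If the bilinear part is block diagonal, $\Delta_F$ is the maximum of the gaps of the blocks. It can therefore stay bounded as $n\to\infty$.

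A set is called *$\delta$-separated* if its pairwise distances are at least $\delta$. For an integer $1\le s\le n$ we use the norm

$$\|v\|_{(s)}:=\max\{\|v\|_\infty,\ \|v\|_2/\sqrt s\}.$$

Note that $\|\cdot\|_{(n)}=\|\cdot\|_\infty$. Let $N_s(K,\delta)$ be the largest size of a subset of $K$ that is $\delta$-separated in $\|\cdot\|_{(s)}$. Finally, let

$$\mathcal K_\gamma:=\mathrm{hull}\{z\in\mathcal Q_D: f(z)\le\Phi+\gamma\}.$$

## 3. Branch and Bound Algorithm

### 3.1 Branching

Halving every side of a box creates $2^n$ children, and even a single point can lie in all of them. We use several grids instead. Each grid has a cell centered at a point already found, and it serves only the Euclidean Voronoi region of that point.

Let $K=\{z\in\mathcal Q:g_{\mathcal Q}(z)\le U\}$, and let $h>0$ satisfy $\mathrm{Size}(\mathcal Q)\le8h$. The procedure maintains a growing set $\mathcal A\subset K$ of *centers*. For $a\in\mathcal A$, let $\mathrm{Vor}(a)$ be the polyhedron of points that are at least as close to $a$, in $\|\cdot\|_2$, as to any other current center. A *node* of depth $i$ is a tuple $\nu=(a;k_1,\dots,k_i)$ with integers $k_l$. Its region is

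$$R(\nu):=\{z:|z_l-a_l-hk_l|\le h/2,\ l=1,\dots,i\}.$$

**Algorithm 1 (Covering).** Given $K$, $h$ and $s$.

I. Find $a\in K$. If there is none, stop. Otherwise set $\mathcal A\leftarrow\{a\}$ and start a list with the node $(a)$ of depth $0$.

II. Repeat until the list is empty:

- R1. Remove a node $\nu=(a;k_1,\dots,k_i)$ and look for $z\in K\cap R(\nu)\cap\mathrm{Vor}(a)$. If there is none, discard $\nu$.
- R2. If $z$ is found and $\|z-a\|_2>h\sqrt s$, add $z$ to $\mathcal A$ and put both $(z)$ and $\nu$ on the list.
- R3. If $z$ is found and $\|z-a\|_2\le h\sqrt s$, *accept* $\nu$ with witness $z$. If $i=n$, output $z$. Otherwise put the 17 extensions of $\nu$ with $|k_{i+1}|\le8$ on the list.

Each search for a point is an LMI problem in $(z,W)$.

**Lemma 1.** Let $K\ne\emptyset$, and let $\mathcal B$ be a largest $h/4$-separated subset of $K$ in $\|\cdot\|_\infty$. Algorithm 1 terminates, and every point of $K$ is within $\|\cdot\|_\infty$-distance $h$ of an output point. The final set $\mathcal A$ is $h$-separated in $\|\cdot\|_{(s)}$, and at most $19n\,2^{16s}|\mathcal A||\mathcal B|$ LMI problems are solved.

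*Proof.* A point added in R2 lies in $\mathrm{Vor}(a)$, so its Euclidean distance to every center exceeds $h\sqrt s$. This proves the separation. Since $K$ is compact, R2 occurs finitely often, and the algorithm terminates.

Let $z\in K$, and let $a$ be a nearest center in the final set. Then $z\in\mathrm{Vor}(a)$ at all times after $a$ is created. Thus no node of $a$ whose region contains $z$ is discarded. Since $\|z-a\|_\infty\le8h$, such a node of depth $n$ is accepted, and its witness lies with $z$ in a cube of side $h$.

To count accepted nodes, fix a center $a$ and a depth $i$. Choose a maximal $h/4$-separated subset $\mathcal B_a$, in $\|\cdot\|_\infty$, of $\{z\in K:\|z-a\|_2\le h\sqrt s\}$. Then $|\mathcal B_a|\le|\mathcal B|$. Each witness is at distance less than $h/4$ from some $b\in\mathcal B_a$, so its node satisfies

$$|b_l-a_l-hk_l|<3h/4,\qquad l\le i.$$

Given $b$, this leaves at most two values for each $k_l$. It forces $k_l=0$ unless $|b_l-a_l|>h/4$, which holds for at most $16s$ indices. Hence at most $2^{16s}|\mathcal B|$ nodes of $a$ are accepted at each depth, and $a$ has at most $1+17n\,2^{16s}|\mathcal B|$ nodes in all. Every LMI problem either creates a center or settles a node, and the bound follows. ■

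### 3.2 Bounding

**Algorithm 2.** Given $F$, $\xi$, $\Delta$, $s$ and $\varepsilon>0$.

I. Set $j\leftarrow0$, and let $\mathcal S_0$ consist of one point of $\mathcal Q_D$.

II. Repeat, with $r=2^{-j}$, $h=r/4$, $\gamma=4\Delta r^2$ and $\mathcal Q(u)=\{z\in\mathcal Q_D:\|z-u\|_\infty\le r\}$:

- R1. Minimize $g_{\mathcal Q(u)}$ for each $u\in\mathcal S_j$. Let $L_j$ be the least of these minima, and let $U_j$ be the value of $f$ at the corresponding minimizer.
- R2. If $\gamma\le\varepsilon$, return $L_j$, $U_j$ and that minimizer.
- R3. For each $u\in\mathcal S_j$, apply Algorithm 1 to $K(u)=\{z\in\mathcal Q(u):g_{\mathcal Q(u)}(z)\le U_j\}$.
- R4. Let $\mathcal S_{j+1}$ be a maximal $h$-separated subset, in $\|\cdot\|_\infty$, of all output points. Set $j\leftarrow j+1$.

**Lemma 2.** For every $\xi$ and in every round, $L_j\le\Phi\le U_j\le L_j+\gamma$. The number of LMI problems solved in round $j$ is at most

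$$20n\,2^{16s}\,N_s(\mathcal K_{8\gamma},\,h/200).\tag{3}$$

*Proof.* We show by induction that the boxes $\mathcal Q(u)$, $u\in\mathcal S_j$, cover all global minimizers. This is clear for $j=0$. If it holds in round $j$, the inequalities for $L_j$ and $U_j$ follow from (2). Each minimizer then lies in some $K(u)$. By Lemma 1 and R4, it is within $2h=r/2$ of $\mathcal S_{j+1}$, which completes the induction.

On $K(u)$ we have $f\le U_j+\gamma\le\Phi+2\gamma$. Applied to the preceding round, this shows that $\mathcal S_j\subset\mathcal K_{8\gamma}$ for $j\ge1$. Moreover, $\mathcal S_j$ is $2h$-separated in $\|\cdot\|_\infty$. For $j=0$, replace the single point of $\mathcal S_0$ by a minimizer in the count below.

Among the nonempty sets $K(u)$, take one for which the product $|\mathcal A||\mathcal B|$ of Lemma 1 is largest. The round solves at most $20n\,2^{16s}|\mathcal S_j||\mathcal B||\mathcal A|$ problems. Consider the points

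$$\frac{163u+36b+a}{200},\qquad u\in\mathcal S_j,\ b\in\mathcal B,\ a\in\mathcal A.$$

They lie in the convex set $\mathcal K_{8\gamma}$. Both $\mathcal A$ and $\mathcal B$ have $\|\cdot\|_\infty$-diameter at most $8h$. So, for two different triples, 200 times the $\|\cdot\|_{(s)}$-distance of the points is at least

- $326h-296h$ if the $u$'s differ,
- $9h-8h$ if the $u$'s agree and the $b$'s differ,
- $h$ if only the $a$'s differ.

Hence $|\mathcal S_j||\mathcal B||\mathcal A|\le N_s(\mathcal K_{8\gamma},h/200)$. ■

## 4. Smoothed Analysis

In this section, we bound the expectation of (3). For $\tau>0$ define the probability density

$$\kappa_\tau(v):=\prod_{l=1}^n\frac2\tau\cos^2\frac{\pi v_l}\tau\quad\text{on }I_\tau:=(-\tau/2,\tau/2)^n,$$

with $\kappa_\tau=0$ elsewhere. For a nonempty compact set $K$, put

$$V_\tau(K):=\int_{\mathbb R^n}\max_{z\in K}\kappa_\tau(\zeta-z)\,d\zeta .$$

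This is a Shtarkov integral. For a Gaussian kernel, its relation to covering numbers was studied by Mourtada$^{16)}$. The squared cosine is the classical density of least Fisher information on an interval$^{17)}$. The change of variables below is a nonlinear form of Minty's parametrization$^{18)}$.

**Lemma 3.** For every continuous $f_0$ on $\mathcal Q_D$ and all $\gamma,\tau>0$,

$$\mathbb E\,V_\tau(\mathcal K_\gamma)\le\exp\Bigl(\frac{4\pi}\tau\sqrt{\frac{n\gamma}\sigma}\Bigr).\tag{4}$$

*Proof.* Put $c=-\xi$, with density $\rho$, and write $\mathcal K_\gamma(c)$ to show the dependence on $c$. The function $\varphi_0(c)=\max_{z\in\mathcal Q_D}(c^Tz-f_0(z))$ is convex, with subgradients in $\mathcal Q_D$. If $f(z)\le\Phi+\gamma$, then

$$\varphi_0(c')\ge\varphi_0(c)+z^T(c'-c)-\gamma\quad\text{for all }c'.$$

This inequality is affine in $z$, so it holds on all of $\mathcal K_\gamma(c)$. Fix $\gamma'>\gamma$. Mollifying $\varphi_0$ gives a smooth convex $\varphi$ with $\nabla\varphi\in\mathcal Q_D$ and

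$$\varphi(c')\ge\varphi(c)+z^T(c'-c)-\gamma'\quad\text{for all }c,c'\text{ and }z\in\mathcal K_\gamma(c).\tag{5}$$

Let $\psi=-\log\kappa_\tau$. This function is convex and separable, and $\nabla\psi$ is a diffeomorphism from $I_\tau$ onto $\mathbb R^n$. Its second derivatives are $\psi_{ll}(v)=2\pi^2/(\tau^2\cos^2(\pi v_l/\tau))$. Hence, for $T\subset\{1,\dots,n\}$,

$$\int_{I_\tau}\kappa_\tau(v)\prod_{l\in T}\psi_{ll}(v)\,dv=(4\pi^2/\tau^2)^{|T|}.\tag{6}$$

For $\eta>0$, consider the smooth map on $\mathbb R^n\times I_\tau$ given by

$$(c',v)\mapsto(c,\zeta)=\bigl(c'-\eta\nabla\psi(v),\ \nabla\varphi(c')+v\bigr).\tag{7}$$

*Image of the map.* Suppose that $\zeta-z\in I_\tau$ for some $z\in\mathcal K_\gamma(c)$. Let $\psi^*$ be the convex conjugate of $\psi$, and put

$$H(p)=\varphi(c+\eta p)/\eta+\psi^*(p)-\zeta^Tp.$$

By (5), $H(p)\ge\text{const}+\psi^*(p)-(\zeta-z)^Tp$. This tends to infinity with $\|p\|_2$, because $\zeta-z$ is interior to the domain of $\psi$. At a minimizer $p$ of $H$, the pair $c'=c+\eta p$, $v=\nabla\psi^*(p)$ is mapped to $(c,\zeta)$. Thus the image of (7) contains every point at which the integrand of $V_\tau(\mathcal K_\gamma(c))$ is nonzero.

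*The integrand.* Let $(c,\zeta)$ be given by (7), and let $z\in\mathcal K_\gamma(c)$. Adding (5) to $\varphi(c)\ge\varphi(c')+\nabla\varphi(c')^T(c-c')$ gives

$$\nabla\psi(v)^T(\nabla\varphi(c')-z)\ge-\gamma'/\eta.$$

Since $\zeta-z=v+(\nabla\varphi(c')-z)$, convexity yields $\psi(\zeta-z)\ge\psi(v)-\gamma'/\eta$. Therefore

$$\max_{z\in\mathcal K_\gamma(c)}\kappa_\tau(\zeta-z)\le e^{\gamma'/\eta}\kappa_\tau(v).\tag{8}$$

*The Jacobian.* The Jacobian determinant of (7) is

$$J(c',v)=\det\bigl(I+\eta\nabla^2\varphi(c')\nabla^2\psi(v)\bigr)=\sum_T\eta^{|T|}\det\nabla_T^2\varphi(c')\prod_{l\in T}\psi_{ll}(v),$$

where $\nabla_T^2\varphi$ is the principal submatrix indexed by $T$. Fix the coordinates of $c'$ outside $T$. The map $c'_T\mapsto\nabla_T\varphi(c')$ takes values in $[0,1]^T$. Being the gradient of a convex function, it is injective on the set where its Jacobian is nonzero. Hence $\int\det\nabla_T^2\varphi\,dc'_T\le1$. Bound the densities with indices in $T$ by $1/\sigma$ and integrate the others. For every $v$ this gives

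$$\int\rho\bigl(c'-\eta\nabla\psi(v)\bigr)\det\nabla^2_T\varphi(c')\,dc'\le\sigma^{-|T|}.\tag{9}$$

The area formula, together with (8), (9) and (6), now gives

$$\begin{aligned}\mathbb E\,V_\tau(\mathcal K_\gamma)&\le e^{\gamma'/\eta}\iint\rho\bigl(c'-\eta\nabla\psi(v)\bigr)\kappa_\tau(v)J(c',v)\,dc'\,dv\\&\le e^{\gamma'/\eta}\Bigl(1+\frac{4\pi^2\eta}{\sigma\tau^2}\Bigr)^n\le\exp\Bigl(\frac{\gamma'}\eta+\frac{4\pi^2n\eta}{\sigma\tau^2}\Bigr).\end{aligned}$$

Let $\gamma'\downarrow\gamma$ and minimize over $\eta$. ■

**Remark 2.** Translates of $\kappa_\tau$ by points that are $\tau$-separated in $\|\cdot\|_\infty$ do not overlap. Thus $N_n(K,\tau)\le V_\tau(K)$, and (4) bounds the expected number of separated near-minimizers of an arbitrary continuous function. It is a continuous counterpart of the isolation estimates for binary problems$^{10)}$.

For $s<n$ the translates may overlap. The next lemma controls the overlap. It uses the fact that local packing numbers of a convex set do not increase with the scale (cf. Reference 19)).

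**Lemma 4.** Let $\gamma,\delta>0$ and $\omega=\sqrt{n\gamma/\sigma}/\delta$. Then

$$\mathbb E\,N_s(\mathcal K_\gamma,\delta)\le19\exp\bigl(24\pi\omega+864\pi^2\omega^2/s\bigr).\tag{10}$$

If $\omega\ge n$, then also

$$\mathbb E\,N_n(\mathcal K_\gamma,\delta)\le(3e^{4\pi}\omega/n)^n.\tag{11}$$

*Proof.* We first estimate the overlap $\Omega(v)=\int\sqrt{\kappa_\tau(\zeta)\kappa_\tau(\zeta-v)}\,d\zeta$. It vanishes if $\|v\|_\infty\ge\tau$. Otherwise $\Omega(v)=\prod_l\alpha(\pi|v_l|/\tau)$, where

$$\alpha(t)=\frac{(\pi-t)\cos t+\sin t}\pi=1-\int_0^t(1-u/\pi)\sin u\,du .$$

Since $(1-u/\pi)(\sin u)/u$ decreases on $(0,\pi]$, so does $(1-\alpha(t))/t^2$. Hence $\alpha(t)\le1-t^2/\pi^2$, and

$$\Omega(v)\le\exp(-\|v\|_2^2/\tau^2).\tag{12}$$

The maximum of finitely many nonnegative numbers is at least their sum minus the sum of their pairwise geometric means. Consequently, for finite $Z\subset K$,

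$$V_\tau(K)\ge|Z|/2\quad\text{if}\quad\sum_{z'\in Z\setminus\{z\}}\Omega(z-z')\le1\ \text{ for all }z\in Z.\tag{13}$$

Now let $K=\mathcal K_\gamma$, and measure distances in $\|\cdot\|_{(s)}$. Let $S\subset K$ be $\delta$-separated. Let $X\subset K$ be a largest $\delta$-separated set of diameter at most $4\delta$. Write $\mu=|X|$, and define the integer $d\ge1$ by $2^{d-1}\le\mu<2^d$.

We claim that, for $l\ge1$, a ball of radius $2^l\delta$ centered in $K$ contains at most $\mu^l$ points of $S$. For $l=1$ this holds by the choice of $X$. For the induction step, take a maximal $2^l\delta$-separated subset of the part of $K$ in a ball of radius $2^{l+1}\delta$. Contracting it toward the center by the factor $2^{-l}$ gives a $\delta$-separated subset of $K$ of diameter at most $4\delta$. So it has at most $\mu$ points, and the balls of radius $2^l\delta$ around them cover that part of $K$. The claim follows.

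The points $(5u+v)/6$ with $u\in S$, $v\in X$ form a $\delta/6$-separated set $Z\subset K$ of size $\mu|S|$. If two of them are closer than $2^l\delta/6$, their $u$'s are closer than $2^l\delta$. Hence each point of $Z$ has at most $\mu^{l+1}$ others at a distance in $[2^{l-1}\delta/6,\,2^l\delta/6)$. Choose

$$\tau=\tau_d:=\frac\delta6\min\Bigl\{1,\sqrt{\frac s{3d}}\Bigr\}.$$

If distinct $z,z'\in Z$ have $\Omega(z-z')\ne0$, then $\|z-z'\|_\infty<\delta/6$, so their distance equals $\|z-z'\|_2/\sqrt s$. By (12), the sum in (13) is at most

$$\sum_{l\ge1}2^{d(l+1)}\exp(-3d\,4^{l-1})<1.$$

Thus $\mu|S|\le2V_{\tau_d}(K)$. Whatever the value of $d$, it follows that

$$N_s(K,\delta)\le\sum_{d\ge1}2^{2-d}\,V_{\tau_d}(K).$$

By Lemma 3,

$$\log\mathbb E\,V_{\tau_d}(K)\le24\pi\omega\bigl(1+\sqrt{3d/s}\bigr)\le24\pi\omega+\frac d2+\frac{864\pi^2\omega^2}s .$$

Since $\sum_{d\ge1}2^{2-d}e^{d/2}<19$, we obtain (10).

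For (11), put $\tau=\delta\omega/n\ge\delta$. Remark 2 gives $\mathbb E\,N_n(K,\tau)\le e^{4\pi n}$. The set $K$ is covered by $N_n(K,\tau)$ cubes of side $2\tau$. Each of them contains at most $(1+2\tau/\delta)^n\le(3\omega/n)^n$ points of a $\delta$-separated set. ■

We can now state the main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $F$ be arbitrary, let $\Delta\ge\Delta_F$ be positive, and let $\xi$ be as in the Definition. Run Algorithm 2 with $s=\min\{n,\lceil\sqrt{n\Delta/\sigma}\,\rceil\}$. For every $\xi$, it returns $L$ and $z\in\mathcal Q_D$ with

$$L\le\Phi\le f(z)\le L+\varepsilon .$$

The expected number of LMI problems solved is at most

$$Cn\log\Bigl(2+\frac\Delta\varepsilon\Bigr)\Bigl(1+C\sqrt{\frac\Delta{n\sigma}}\Bigr)^n\ \le\ Cn\log\Bigl(2+\frac\Delta\varepsilon\Bigr)\exp\Bigl(C\sqrt{\frac{n\Delta}\sigma}\Bigr).\tag{14}$$

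This holds whichever feasible points and minimizers the LMI solver returns.

*Proof.* Correctness follows from Lemma 2, and there are $O(\log(2+\Delta/\varepsilon))$ rounds. Put $t=\sqrt{n\Delta/\sigma}$. In every round $8\gamma=512\Delta h^2$. So Lemma 4 applies to (3) with $\omega=200\sqrt{512}\,t$, which does not depend on the round.

If $t\le n$, then $t\le s\le t+1$. By (10), the expectation of (3) is at most $C'n\,e^{C't}$ with $C'$ absolute. Convexity of the exponential gives $e^{C't}\le(1+e^{C'}t/n)^n$.

If $t>n$, then $s=n$ and $\omega\ge n$. By (11), the expectation of (3) is at most $20n(C''t/n)^n$ with $C''$ absolute.

Since $t/n=\sqrt{\Delta/(n\sigma)}$, summing over the rounds gives (14). ■

**Remark 3.** The BMI structure was used only through (2). The theorem therefore holds for every continuous $f_0$ that has continuous convex underestimators on boxes with error at most $\Delta\,\mathrm{Size}(\mathcal Q)^2$. Convex programs then take the place of LMI problems.

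**Remark 4.** On a cube of side $\ell$, rescaling replaces $\Delta$ by $\ell^2\Delta$ and $\sigma$ by $\ell\sigma$. The exponent in (14) thus grows like $\sqrt\ell$. The bound is polynomial in $n$ for $\ell=O(\sigma(\log n)^2/(n\Delta))$ and subexponential for $\ell=o(n\sigma/\Delta)$. For larger domains it grows like $\ell^{n/2}$, apart from the logarithm.

**Remark 5.** Theorem 1 counts LMI problems, which are taken to be solved exactly; it is not a statement about bit operations. Each problem consists of the relaxation of Reference 3) and at most $2n+|\mathcal A|$ further linear inequalities.

## 5. Optimality of the Exponent

The randomized exponential time hypothesis (ETH; cf. Reference 20)) asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{c_0N})$. In this section $\xi$ is uniform on $[0,1]^n$, so that $\sigma=1$. An algorithm reads the binary digits of $\xi$ on demand.

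**Theorem 2.** Let $\Delta_n$ be positive rationals computable in time polynomial in $n$, and put $E_n=n\log(1+\sqrt{\Delta_n/n})$. Suppose that $E_n/\log n\to\infty$ and $E_{n+1}=O(E_n)$. Under the randomized ETH, no randomized algorithm has both of the following properties for all rational diagonal $F$ with $\Delta_F\le\Delta_n$ and all rational $\varepsilon>0$:

- It runs in time $\exp(o(E_n))$ times a polynomial in the encoding length of $F$ and $\varepsilon$.
- It returns $\Phi$ within $\varepsilon$ with probability at least $9/10$ over $\xi$ and its own random bits.

In particular, for constant $\Delta_n$ the exponent $\sqrt n$ cannot be replaced by $o(\sqrt n)$.

*Proof.* Fix an integer $G\ge1$ and put $A=2400G$. For $\Delta_n>100n$, let $h_n=\lfloor\frac12\log_2(\Delta_n/(6n))\rfloor$. Define

$$M_n=\begin{cases}\bigl\lfloor\min\{n/28,\ \sqrt{n\Delta_n}/(100A^2)\}\bigr\rfloor&\text{if }\Delta_n\le100n,\\[2pt] \lfloor n/3\rfloor\,h_n&\text{if }\Delta_n>100n.\end{cases}$$

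Then $M_n=\Theta(E_n)$ for fixed $G$. Given a 3-SAT formula with $N\ge G$ variables, take the least $n$ with $M_n\ge N$. As $N\to\infty$, the assumptions give $n\to\infty$, $E_n=O(N)$ and $n=2^{o(N)}$. Put $\beta=4\Delta_n$.

We shall construct a polytope $P=\{z\in\mathcal Q_D:\ell_k(z)\le0\text{ for all }k\}$ with affine $\ell_k$, a number $\theta>0$, and functions $p_i$. Each $p_i$ is an affine function plus one product with coefficient $\pm\beta$. We add the zero function to both families $\{\ell_k\}$ and $\{p_i\}$. The value

$$\min_{z\in P}\Bigl(\max_ip_i(z)+\xi^Tz\Bigr)\tag{15}$$

will be at most $\theta$ if the formula is satisfiable and at least $2\theta$ if it is not, in each case with probability at least $9/10$. Variables not mentioned below are unused and may be set to zero.

*Case 1: $\Delta_n\le100n$.* Split the Boolean variables into $G$ groups, padded to size $N_1=\lceil N/G\rceil$. The greedy Gilbert–Varshamov construction gives $2^{N_1}$ binary words of length $6N_1$ at mutual distance at least $1.5N_1$. Prefix each word with its message. This yields a code $\mathcal C$ of length $L=7N_1$ and distance at least $L/5$. The $G$ groups have $N'=GL\le14N$ code positions in all. Set

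$$b=\lfloor n/(2N')\rfloor,\qquad\theta=20N'/b.$$

The choice of $M_n$ ensures that $b\ge n/(4N')$ and $\beta\ge2\theta A^4$.

Give each code position its own variables $x_1,\dots,x_b,y_1,\dots,y_b$, subject to $\sum x_i+\sum y_j=1$, and the functions $\beta x_iy_j$ for all $i,j$. Call $\sum y_j$ the *value* of the position. For the vector $t\in[0,1]^L$ of values in each group, impose

$$\|t-v\|_1\ge\mathrm{dist}_1(v,\mathcal C)\quad(v\in\{0,1\}^L),\tag{16}$$

$$\|t-v\|_1\ge(L/5)\,|t_l-v_l|\quad(v\in\mathcal C,\ l\le L).\tag{17}$$

These inequalities are linear on the cube, and every codeword satisfies them. For each clause, require that the values of its literals, read from the message positions, sum to at least 1.

Suppose that the formula is satisfiable, and encode a satisfying assignment. At a position with bit 0, set to 1 the $x$-variable with the least perturbation. At a position with bit 1, do the same among the $y$-variables. Set all other variables to 0. The point lies in $P$, and all products vanish. The expectation of $\xi^Tz$ is at most $N'/b$, so (15) is at most $\theta$ with probability at least $9/10$.

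Conversely, call a variable *cheap* if its perturbation is at most $A/b$. With probability at least $9/10$, at most $20AN'$ of the variables in use are cheap. Assume this, and let $z\in P$ have objective value less than $2\theta$.

The variables that are not cheap sum to at most $2\theta b/A=40N'/A$. Within each position, all products are at most $2\theta/\beta\le A^{-4}$. So either all its $x$-variables or all its $y$-variables are at most $A^{-2}$. The sum of those variables bounds the distance of the value of the position from $\{0,1\}$. Over all positions, these distances add up to at most

$$20AN'\cdot A^{-2}+40N'/A=60N'/A=L/40.$$

Apply (16) with $v$ the rounding of $t$. It shows that each group is within $\|\cdot\|_1$-distance $L/20$ of a codeword. By (17), it is within $1/4$ of that codeword in every coordinate. Three false literals would then sum to at most $3/4$, so the decoded assignment satisfies every clause.

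*Case 2: $\Delta_n>100n$.* Put $q=2^{h_n}$ and $\theta=n$. Since $h_n=O(N/n)$, we have $q=2^{o(N)}$. Split the Boolean variables into at most $\lfloor n/3\rfloor$ groups, padded to size $h_n$. Identify the assignments of a group with the levels $0,1/q,\dots,(q-1)/q$.

Group $i$ has variables $x_i,y_i,y_i'$, the constraint $x_i=y_i$, and the function $p_i=\beta(y'_i-x_iy_i)$. A clause involves at most three groups. Require that their pairs $(x_i,y_i')$ lie jointly in the convex hull of the tuples $((a_i,a_i^2))_i$ whose levels $a_i$ satisfy the clause. This polytope has dimension at most 6, so its inequalities can be computed in time polynomial in $q$.

A satisfying assignment gives a point with objective value at most $n$. Conversely, a point of $P$ with objective value less than $2n$ has

$$y_i'-x_i^2<2n/\beta\le1/(12q^2)\quad\text{for all }i.$$

For each clause, it is the mean of a distribution on satisfying tuples in which $a_i$ has mean $x_i$ and variance $y_i'-x_i^2$. By Chebyshev's inequality, $|a_i-x_i|\ge1/(2q)$ has probability less than $1/3$. So some satisfying tuple consists of the levels nearest to the $x_i$. Rounding to the nearest levels therefore satisfies every clause.

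*Conversion to a BMI.* If $P$ is empty, which linear programming detects, the formula is unsatisfiable. Otherwise we use Hoffman's bound for rational systems (Reference 21), Theorem 10.5). It gives a number $H$, of polynomial encoding length, such that

$$\mathrm{dist}_\infty(z,P)\le H\max_k\ell_k(z)\quad\text{on }\mathcal Q_D.$$

The objective in (15) is $(3\beta+n)$-Lipschitz in $\|\cdot\|_\infty$. Let $F$ be diagonal, with one entry

$$p_i(z)+(3\beta+n)H\,\ell_k(z)$$

for each pair $(i,k)$. Then $\Phi$ equals (15). Each entry contains at most one product, so $\Delta_F\le\beta/4=\Delta_n$. The matrix $F$ does not depend on $\xi$.

The construction takes time $2^{O(N/G)+o(N)}$, where the constant in the $O$-term is absolute. Run the supposed algorithm with $\varepsilon=\theta/3$, generating the digits of $\xi$ at random. This decides the formula with probability at least $4/5$ in time $2^{O(N/G)+o(N)}$, where the constant now depends only on the algorithm. Since $G$ is arbitrary, this contradicts the randomized ETH. ■

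## 6. Examples

### 6.1 Failure of Bisection

A change of the branching rule is necessary for Theorem 1. Let $n_x=n_y=n/2$, let $z^\circ$ be the center of $\mathcal Q_D$, and let $\xi\in[0,\sigma]^n$. For $\beta>0$ and $M>\beta n^2+\sigma n$, the function

$$f_0(z)=M\|z-z^\circ\|_\infty+\beta\sum_{i,j}(x_i-\tfrac12)(y_j-\tfrac12)$$

is the greatest eigenvalue of a diagonal biaffine matrix, and $z^\circ$ minimizes $f$.

Under bisection of the longest edge, every box of depth less than $n/2$ contains $z^\circ$ and has an unsplit pair $x_i,y_j$. Its lower bound is therefore at most $\Phi-\beta/4$. For $\varepsilon<\beta/4$, the algorithm of References 2) and 3) with midpoint splitting needs at least $2^{n/2}-1$ iterations, however small $\beta$ is. For $\beta\le\sigma/n^3$ and $\Delta=\Delta_F$, bound (14) is $O(n\log(2+\Delta/\varepsilon))$.

### 6.2 Gaussian Perturbation of the Data

Suppose that each entry on or above the diagonal of each linear coefficient matrix receives independent Gaussian noise of variance $\varsigma^2$. The component of each noise matrix along $I$ is independent of the rest, and its coefficient has variance $\varsigma^2/m$. Condition on the rest. Theorem 1 applies with $\sigma=\varsigma\sqrt{2\pi/m}$ and gives the exponent $O(m^{1/4}\sqrt{n\Delta/\varsigma})$. For fixed $\Delta/\varsigma$ this is $o(n)$ whenever $m=o(n^2)$.

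### 6.3 Decentralized Stabilization

Consider $k$ subsystems of bounded dimension and

$$F=\mathrm{diag}\bigl((A+BKC)^TX+X(A+BKC),\ -X\bigr).$$

Here $B$, $C$, the gain $K$ and the Lyapunov matrix $X$ are block diagonal, and the interconnection $A$ is arbitrary. Assume that the blocks of $B$ and $C$ have bounded norm, and that the free entries of $K$ and $X$ range over unit intervals.

Both groups of variables have size $\Theta(k)$, so a grid on either group has $2^{\Omega(k)}$ points. But the bilinear part is block diagonal, so $\Delta_F=O(1)$. The perturbed eigenvalue problem is therefore solved with $O(k)\exp(O(\sqrt{k/\sigma}))$ expected LMI problems per digit. The perturbation acts on the eigenvalue problem as in (1), not on the plant.

## 7. Conclusions

Under a random linear perturbation, the exponent of the BMI eigenvalue problem with worst case gap $\Delta$ is of order $n\log(1+\sqrt{\Delta/(n\sigma)})$. The bounds of Fujioka and Hoshijima attain it, in the expected number of LMI problems, once bisection is replaced by a suitable covering. Under the randomized ETH and the conditions of Theorem 2, no algorithm improves its order uniformly over the problems with a given gap.

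The constant in Theorem 1 is very large, and no claim about practical performance is made. It remains open whether splitting along coordinates alone attains the same exponent, and whether a similar law holds when only the plant data are perturbed.
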